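\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\mc}{maxcut}
\begin{document}
\title{Approximating Partition Functions of Two-State Spin Systems Just Beyond the Uniqueness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-state spin systems of maximum degree $d\ge3$, with couplings of absolute value at most $J$ and arbitrary external fields, have an FPTAS when $(d-1)\tanh J<1$. We determine how fast the problem becomes hard when $(d-1)\tanh J=1+\delta$ and $\delta>0$ is small. On $n$ vertices, $\log Z$ can be computed to within $O(\delta^2n)$ by a deterministic algorithm, in linear time for fixed $\delta$. A randomized algorithm computes $Z$ to relative error $\epsilon$ in time $e^{O(\delta^2n)}\mathrm{poly}(n/\epsilon)$. Both bounds are optimal up to constants depending on $d$, already for the antiferromagnetic Ising model without field: the first if $\mathrm{P}\ne\mathrm{NP}$, the second under the randomized Gap Exponential Time Hypothesis. Under that hypothesis the window in which an FPRAS survives has width of order $\sqrt{\log n/n}$.

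\medskip\noindent\textsl{Keywords:} Partition function; Ising model; Self-avoiding tree; Critical window; Hardness of approximation
\end{abstract}

\section{Introduction}

A two-state spin system gives a weight to each assignment of signs to the vertices of a graph, and its partition function $Z$ is the sum of these weights. For such systems a physical phase transition is known to coincide with a computational one. In physics, once a transition has been located, one asks for its critical exponents. This paper asks the same of the computational transition.

Using the self-avoiding tree of Weitz \cite{We}, Zhang, Liang and Bai \cite{ZLB} gave an FPTAS for $Z$ on graphs of maximum degree $d$ under the single condition $(d-1)\tanh J<1$. Here $J$ is the largest absolute value of a coupling, while the signs of the couplings and the external fields are arbitrary. Following Sly \cite{Sl}, Sly and Sun \cite{SS} and Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV1,GSV2} showed that the condition cannot be relaxed. If $(d-1)\tanh J=1+\delta$ with $\delta>0$ fixed, then for some $c(\delta)>0$ even a factor $e^{c(\delta)n}$ is out of reach in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$. These proofs do not give the order of $c(\delta)$.

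Recent work has approached the threshold more closely. Chen, Chen, Yin and Zhang \cite{CCYZ} proved polynomial mixing of the Glauber dynamics for the Ising model at $\delta=0$, by the localization method of \cite{CE,BD}. Pei \cite{Pe} obtained critical and near-critical influence bounds for ferromagnets. For dense interaction matrices, where the threshold is spectral, Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV3} proved hardness at distance $n^{-1/2+a}$ from the threshold for every $a>0$. Exponential-time approximation has been studied for independent sets in \cite{GLR}, though not as a function of the distance to the threshold.

What, then, is the price of violating the condition of \cite{ZLB} by $\delta$? Scaling the couplings back below the threshold gives $\log Z$ to within $O(\delta n)$. We show that for small $\delta$ the true scale is $\delta^2n$, in three senses.
\begin{itemize}
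\item For fixed $\delta$, the least error in $\log Z$ attainable in deterministic polynomial time is $\Theta(\delta^2n)$, if $\mathrm{P}\ne\mathrm{NP}$ (Theorems \ref{t1} and \ref{t3}).
\item The time that a randomized algorithm needs to approximate $Z$ within a constant factor is $e^{\Theta(\delta^2n)}$ up to polynomial factors, under the randomized Gap Exponential Time Hypothesis, or Gap-ETH (Theorems \ref{t2} and \ref{t3}).
\item For an efficiently computable sequence $\delta_n\to0$, an FPRAS exists if $n\delta_n^2=O(\log n)$. Under Gap-ETH none exists if $n\delta_n^2/\log n\to\infty$ (Theorem \ref{t4}).
\end{itemize}
The algorithms are unconditional and allow arbitrary signs and fields. The lower bounds hold for the antiferromagnetic Ising model with one coupling constant and no field.

Our first algorithm is that of \cite{ZLB} with a carefully chosen order of the vertices and one further change. Each vertex is fixed to a spin drawn from its estimated marginal, and not to $+$. The truncation errors then enter through their squares. The lower bounds rest on a two-phase gadget with only $O(\delta^{-2})$ vertices. Such a gadget lies inside its own critical window, and we control its terminals in $\ell^2$ instead of pointwise.

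Section 2 fixes the notation. Sections 3 and 4 give the two algorithms, Section 5 proves the lower bounds, and Section 6 lists some remaining questions.

\section{Notations and Definitions}

Throughout, $d\ge3$ is fixed, $0\le\delta\le\frac12$, and
\[
b=d-1,\qquad \theta=\frac{1+\delta}{b}\le\frac34,\qquad J_*=\artanh\theta .
\]
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line. Running times count arithmetic operations and evaluations of elementary functions. Rounding costs a factor polynomial in the input length.

\begin{definition}
A two-state spin system on a simple graph $G=(V,E)$ with $n$ vertices is the law of $X\in\{\pm1\}^V$ given by $P_G(X=\sigma)=W(\sigma)/Z(G)$, where
\[
W(\sigma)=\exp\Big(\sum_{ij\in E}J_{ij}\sigma_i\sigma_j+\sum_{i\in V}B_i\sigma_i\Big),\qquad Z(G)=\sum_\sigma W(\sigma).
\]
Put $J=\max|J_{ij}|$. The class $\mathcal S_\delta$ consists of the systems of maximum degree at most $d$ with $(d-1)\tanh J\le1+\delta$, that is, with $J\le J_*$. Its subclass $\mathcal A_\delta$ is defined by $J_{ij}=-J_*$ on every edge and $B_i=0$ at every vertex.
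\end{definition}

The general real pair potentials of \cite{ZLB} reduce to this form. Each of them is $J_{ij}\sigma_i\sigma_j$ plus an affine function of $(\sigma_i,\sigma_j)$, where $J_{ij}$ is its inverse temperature in the sense of \cite{ZLB}. Fixing some spins only changes the fields of their neighbors, so it preserves $\mathcal S_\delta$.

\begin{definition}[Self-Avoiding Tree]
The nodes of $T_{saw(v)}$ are the self-avoiding walks from $v$, together with their one-step extensions that close a cycle. The latter are leaves, fixed to $+$ or $-$ by a rule depending on an order of the edges \cite{We}. A walk that reaches a fixed vertex of $G$ is a leaf with the spin of that vertex. All other nodes are \emph{free}. Couplings and fields are inherited from $G$. Fixed leaves have the value $x=\pm\infty$, and a free node $u$ has the value
\begin{equation}\label{rec}
x_u=B_u+\sum_{u'\text{ child of }u}f_{uu'}(x_{u'}),\qquad f_{e}(x)=\artanh(\tanh J_e\tanh x).
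\end{equation}
\end{definition}

\begin{lemma}[\cite{We,JS}; see {\cite[Lemma 4]{ZLB}}]\label{saw}
Given the fixed spins, the mean of $X_v$ is $\tanh x_v$, where $x_v$ is the value at the root of $T_{saw(v)}$.
\end{lemma}

\begin{definition}
A randomized approximation scheme returns, with probability at least $3/4$, a number $\widehat Z$ with $e^{-\epsilon}\le\widehat Z/Z\le e^{\epsilon}$. It is an FPRAS if its running time is polynomial in the input length and $1/\epsilon$.
\end{definition}

\begin{definition}
For $\epsilon_0>0$, Gap-3SAT is the problem of distinguishing satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\epsilon_0M$ clauses. It is NP-hard for some $\epsilon_0$ \cite{ALMSS}. Gap-ETH \cite{Di,MR} asserts that, for some $\epsilon_0,a_0>0$, no bounded-error randomized algorithm solves it in time $O(2^{a_0M})$.
\end{definition}

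\section{Approximating the Free Energy}

\begin{theorem}\label{t1}
Let $0<\delta\le\frac12$. A deterministic algorithm using $O_{d,\delta}(n)$ operations returns, for every system in $\mathcal S_\delta$, a number $F$ with
\[
\log Z(G)-C\delta^2n\le F\le\log Z(G).
\]
\end{theorem}

Two lemmas are needed. The first adds a cubic correction to the contraction inequality \cite[Lemma 1]{ZLB}. Let
\[
\phi(w)=\frac{w}{\sqrt{1+w^2/5}}\quad(0\le w\le\infty),\qquad\text{so that}\qquad \frac1{\phi(w)^2}=\frac1{w^2}+\frac15 .
\]

\begin{lemma}\label{con}
If $|J_e|\le J_*$ and $|x-x'|\le2w$, then $|f_e(x)-f_e(x')|\le2\theta\phi(w)$.
\end{lemma}
\begin{proof}
Put $\theta_e=\tanh J_e$. Since $1-\theta_e^2\ge\frac7{16}$ and $\sinh^2x\ge x^2+x^4/3$,
\[
|f_e'(x)|=\frac{|\theta_e|}{1+(1-\theta_e^2)\sinh^2x}\le\frac{\theta}{(1+x^2/5)^2}\le\theta\phi'(|x|).
\]
The right side decreases in $|x|$. Its integral over an interval of length $2w$ is therefore at most its integral over $[-w,w]$.
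\end{proof}

Let $L=\lceil1/\delta\rceil$. Given an order on $V$, let $N_v$ be the number of self-avoiding walks of length $L$ from $v$ whose other vertices all come after $v$.

\begin{lemma}\label{ord}
In $ne^{O(L)}$ operations one can find an order with $\sum_vN_v\le2ndb^{L-1}/L$ that splits into at most $Ld^{2L+1}$ consecutive layers, where distinct vertices of a layer are at distance greater than $2L$.
\end{lemma}
\begin{proof}
Give the vertices independent uniform labels in $\{1,\dots,L\}$. The label of the first vertex of a given walk is minimal along the walk with probability $L^{-1}\sum_{i=0}^{L-1}(1-i/L)^L\le2/L$. There are at most $ndb^{L-1}$ walks. The method of conditional expectations finds labels for which at most $2ndb^{L-1}/L$ of them have this property. Color $V$ greedily with $d^{2L+1}$ colors so that vertices within distance $2L$ get different colors. Order the vertices by label and then by color, breaking ties arbitrarily.
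\end{proof}

\noindent\textbf{Sequential Estimator}\\
\textbf{Input:} a system in $\mathcal S_\delta$, with $V$ ordered by Lemma \ref{ord}.\\
\textbf{For} each $v\in V$ in order \textbf{do}

step 1. Build $T_{saw(v)}$ to depth $2L$, with each earlier vertex $u$ fixed to $\sigma_u$.

step 2. Give the free nodes at depth $2L$ the value $0$, and compute the root value $\hat x_v$ by \eqref{rec}.

step 3. Draw $\sigma_v$ from the law $q_v(\pm1)=e^{\pm\hat x_v}/(2\cosh\hat x_v)$.

\noindent\textbf{Output:} $\widehat Z=W(\sigma)/q(\sigma)$, where $q(\sigma)=\prod_vq_v(\sigma_v)$.

\begin{proof}[Proof of Theorem \ref{t1}]
We take $F=\E\log\widehat Z$.

First compare the exact and the truncated values on the tree of $v$. They coincide at fixed leaves. By Lemma \ref{con}, at a free node of depth $2L-k\ge1$ they differ by at most $2w_k$, where $w_0=\infty$ and $w_{k+1}=(1+\delta)\phi(w_k)$. Thus
\[
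w_{k+1}^{-2}=(1+\delta)^{-2}\big(w_k^{-2}+\tfrac15\big).
\]
As $L\delta\le\frac32$, we get $w_L^{-2}\ge L/(5e^3)$, and so $w_L^2\le5e^3\delta$. On the top $L$ levels we use only $|f_e'|\le\theta$. There are $N_v$ free nodes at depth $L$. Hence, whatever the earlier spins are,
\[
|x_v-\hat x_v|\le\omega_v:=2w_L\theta^LN_v .
\]
Now $\theta^LN_v\le\theta^Ldb^{L-1}\le C$, and $\sum_v\theta^LN_v\le C\delta n$ by Lemma \ref{ord}. Therefore
\begin{equation}\label{sq}
\sum_v\omega_v^2\le C\delta^2n .
\end{equation}

The difference $\log Z-F$ is the relative entropy of $q$ with respect to $P_G$. By the chain rule and Lemma \ref{saw} it equals
\[
\sum_v\E\big[\log\cosh x_v-\log\cosh\hat x_v-(x_v-\hat x_v)\tanh\hat x_v\big].
\]
The second derivative of $\log\cosh$ lies in $[0,1]$, so the term of $v$ lies in $[0,\omega_v^2/2]$. With \eqref{sq} this gives the bounds on $F$.

It remains to compute
\[
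F=\sum_{ij\in E}J_{ij}\E\,\sigma_i\sigma_j+\sum_vB_v\E\,\sigma_v-\sum_v\E\log q_v(\sigma_v).
\]
The law $q_v$ depends only on spins within distance $2L$ of $v$, all in strictly earlier layers. Following these dependencies backwards, we stay within distance $2L\cdot Ld^{2L+1}$ of $v$. Each expectation is thus an explicit sum over the spins of $O_{d,\delta}(1)$ vertices.
\end{proof}

\noindent\emph{Remark:} The estimator $\widehat Z$ is unbiased. If $p_v$ is the true conditional law of $X_v$, then
\[
\sum_{s=\pm1}\frac{p_v(s)^2}{q_v(s)}=1+\frac{\sinh^2(x_v-\hat x_v)}{\cosh^2x_v}\le e^{\omega_v^2}.
\]
So \eqref{sq} gives $\E\widehat Z^2\le e^{C\delta^2n}Z^2$, and averaging independent runs is an approximation scheme with running time $n\epsilon^{-2}e^{O(\delta^2n+1/\delta)}$. The term $1/\delta$ matters only when $\delta<n^{-1/3}$. The next section removes it.

\section{Approximating the Partition Function}

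\begin{theorem}\label{t2}
For $0\le\delta\le\frac12$ there is a randomized approximation scheme for $Z(G)$ on $\mathcal S_\delta$ with running time $O\big(e^{C\delta^2n}(n/\epsilon)^C\big)$, where $0<\epsilon<1$. The constants do not depend on $\delta$.
\end{theorem}

We first bound the operator norm of the covariance matrix. For ferromagnets, critical and near-critical bounds are obtained in \cite{Pe} with the help of a correlation inequality. The proof below does not depend on the signs.

\begin{lemma}\label{cov}
Every system in $\mathcal S_\delta$ satisfies $\|\Cov X\|\le C(\delta n+\sqrt n)$. If $b\tanh J<1$, then also $\|\Cov X\|\le2/(1-b\tanh J)$.
\end{lemma}
\begin{proof}
Change every field by at most $h\le1$, and put $w=10(\sqrt\delta+h^{1/3})$. We claim that
\[
h+(1+\delta)\phi(w)\le w .
\]
For $w>5$ this follows from $\phi\le\sqrt5$. For $w\le5$ it follows from $w-\phi(w)\ge w^3/50\ge h+\delta w$. By Lemma \ref{con} and induction from the leaves, the value at each free non-root node of $T_{saw(v)}$ changes by at most $2w$. The value at the root changes by at most $2wd/b\le3w$. So each mean $\E X_v$ changes by at most $30(\sqrt\delta+h^{1/3})$.

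Let $g=\sum_va_vX_v$, where $|a_v|\le1$ and at most $k$ coefficients are nonzero. Tilting by $e^{hg}$ is a change of fields, so
\[
\Big|\frac{d}{dh}\log\E e^{h(g-\E g)}\Big|\le30k(\sqrt\delta+|h|^{1/3})\qquad(|h|\le1).
\]
With $h=(k\sqrt\delta+k^{3/4})^{-1}$ this gives $\E\cosh(h(g-\E g))\le e^{60}$. Hence $\sqrt{\Var g}\le C(k\sqrt\delta+k^{3/4})$.

Now let $a$ be a unit vector, and rank its entries by decreasing absolute value. The entries with rank in $[2^j,2^{j+1})$ number at most $2^j$ and are bounded by $2^{-j/2}$. By the triangle inequality,
\[
\sqrt{\Var\langle a,X\rangle}\le C\sum_{1\le2^j\le n}2^{-j/2}\big(2^j\sqrt\delta+2^{3j/4}\big)\le C\big(\sqrt{\delta n}+n^{1/4}\big).
\]

If $b\tanh J<1$, the bound $|f_e'|\le\tanh J$ shows that the root value changes by at most $2h/(1-b\tanh J)$. Letting $h\to0$, with arbitrary signs for the changes, bounds every absolute row sum of $\Cov X$ by $2/(1-b\tanh J)$.
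\end{proof}

The next proof is the localization argument of \cite{CE,BD}, in the form used at criticality in \cite{CCYZ}.

\begin{lemma}\label{gap}
For every system in $\mathcal S_\delta$ and every function $g$ of $X$,
\[
\Var g\le Cn^Ce^{C\delta^2n}\sum_v\E\Var(g\mid X_{V\setminus v}).
\]
\end{lemma}
\begin{proof}
Define $A:\mathbb R^V\to\mathbb R^E$ by $(A\sigma)_{ij}=\sqrt{|J_{ij}|}\,(\sigma_i+\mathrm{sgn}(J_{ij})\sigma_j)$. Then $\|A\|^2\le2dJ_*$, and on spin configurations $\frac12|A\sigma|^2=\sum J_{ij}\sigma_i\sigma_j+\text{const}$. Observe the process $sAX+\Gamma_s$, where $\Gamma$ is an independent standard Brownian motion. By Bayes' formula, the conditional law of $X$ at time $s\in[0,1]$ is a spin system with couplings $(1-s)J_{ij}$ and random fields. A subscript $s$ refers to this law.

The martingale $\E_sg$ has quadratic variation $|\Cov_s(g,AX)|^2ds$. If $\chi(s)$ is a deterministic bound on $\|\Cov_sX\|$, the Cauchy--Schwarz inequality gives
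\[
\frac d{ds}\E\Var_sg=-\E|\Cov_s(g,AX)|^2\ge-2dJ_*\,\chi(s)\,\E\Var_sg .
\]
At $s=1$ the spins are conditionally independent. The Efron--Stein inequality and the law of total variance give $\E\Var_1g\le\sum_v\E\Var(g\mid X_{V\setminus v})$. It remains to bound $\int_0^1\chi$.

Since $bJ_*\ge1$ and $1-\theta^2\ge\frac7{16}$, we have $b\tanh((1-s)J_*)\le1+\delta-s/3$. By Lemma \ref{cov} we may take $\chi(s)=12/s$ for $s\ge6\delta+n^{-1/2}$, and $\chi(s)=C(\delta n+\sqrt n)$ otherwise. Then $\int_0^1\chi\le C(\delta^2n+1)+6\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\sigma^\circ_v$ be the sign of $B_v$, with $+$ if $B_v=0$. Given any other spins, the event $X_v=\sigma^\circ_v$ has probability at least $(1+e^{2dJ_*})^{-1}$. In particular $P_G(\sigma^\circ)\ge e^{-Cn}$. By Lemma \ref{gap}, the Glauber dynamics started at $\sigma^\circ$ is within total variation distance $\epsilon'$ of $P_G$ after $Cn^Ce^{C\delta^2n}\log(2/\epsilon')$ steps. Systems with fixed spins lie in $\mathcal S_\delta$, so they can be sampled in the same way. Number the vertices and write
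\[
Z(G)=W(\sigma^\circ)\prod_{j=1}^nP_G(X_j=\sigma_j^\circ\mid X_i=\sigma_i^\circ\text{ for }i<j)^{-1}.
\]
Each probability is at least $c$. So polynomially many samples estimate all of them within a factor $e^{\pm\epsilon/n}$, with probability at least $3/4$.
\end{proof}

\section{Matching Lower Bounds}

\begin{theorem}\label{t3}
\emph{(a)} There are $c,\delta_0>0$ such that, for every rational $\delta\in(0,\delta_0]$, it is NP-hard to approximate $\log Z(G)$ on $\mathcal A_\delta$ to within $c\delta^2n$.

\emph{(b)} Under Gap-ETH, $c$ and $\delta_0$ can be chosen so that, for every such $\delta$, no randomized algorithm achieves this accuracy in time $e^{c\delta^2n}\mathrm{poly}(n)$.
\end{theorem}

\begin{theorem}\label{t4}
Let $\delta_n\in(0,\frac12]$ be rational numbers, computable in time $\mathrm{poly}(n)$, with $\delta_n\to0$. Let $n$-vertex inputs be taken from $\mathcal S_{\delta_n}$.

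\emph{(a)} If $n\delta_n^2=O(\log n)$, there is an FPRAS for $Z(G)$.

\emph{(b)} If $n\delta_n^2/\log n\to\infty$, there is none under Gap-ETH, even on $\mathcal A_{\delta_n}$.

\emph{(c)} If $n\delta_n^2\ge n^{a}$ for some $a>0$ and all large $n$, there is none unless $\mathrm{NP}=\mathrm{RP}$, even on $\mathcal A_{\delta_n}$.
\end{theorem}

We reduce from Max-Cut. The linear-size reductions of Papadimitriou and Yannakakis \cite{PY} give the following. For each $\epsilon_0>0$ there are integers $\Delta,K\ge1$ and a polynomial-time map from formulas with $M$ clauses to graphs $H$, with $N=\Theta(M)$ vertices and maximum degree at most $\Delta$, such that any estimate of $\mc(H)$ to within $N/K$ decides Gap-3SAT. Parallel edges in $H$ do no harm. We fix $\Delta$ and $K$, and constants may now depend on them.

As in \cite{Sl,SS,GSV1}, each vertex of $H$ is replaced by a random bipartite gadget. Its parameters are
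\[
\kappa=\frac{d^2(d-2)}{6(d-1)},\qquad u_*=\sqrt{\frac d{2\kappa}},\qquad \mu=u_*\sqrt\delta,\qquad\rho=\sqrt\theta,
\]
\[
r=\lceil K/\mu^2\rceil,\qquad t=\Delta r,\qquad m=\lceil\Lambda/\delta^2\rceil,\qquad D=md+t,
\]
where $\Lambda\ge1$ is a large constant to be chosen. As $\delta\to0$ we have $t\delta\to\tau:=\Delta K/u_*^2$.

On each of two sides, left and right, take $m$ ordinary vertices with $d$ half-edges each, and one \emph{hub} with $t$ half-edges. The $2t$ half-edges of the hubs are called \emph{legs}. A \emph{gadget} is a bijection $\pi$ from the $D$ left half-edges to the $D$ right half-edges, viewed as a bipartite multigraph. It is \emph{simple} if it has no parallel edges and the hubs are not adjacent. Deleting the hubs of a simple gadget leaves $t$ vertices of degree $d-1$ on each side. These are the \emph{terminals}, and we identify them with the legs.

For a set $S$ of legs define
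\[
T(S)=\sum_F\rho^{\,\text{number of half-edges of $F$ at ordinary vertices}},\qquad Y=T(\emptyset)\ge1 .
\]
The sum is over the edge sets $F$ that have even degree at every ordinary vertex and use exactly the legs in $S$. Note that $T(S)=0$ for odd $|S|$. We compare $T/Y$, in the Euclidean norm, with the mixture of two phases
\[
U=\tfrac12(U_++U_-),\qquad U_\pm(S)=(\pm\mu)^{|S|}.
\]

Five lemmas lead to the theorems. Lemmas \ref{wick}--\ref{gadget} produce a simple gadget with $T/Y$ close to $U$, and Lemma \ref{net} shows that this closeness suffices. Below, $\E_\pi$ is the expectation over a uniform bijection. Writing such averages as Gaussian integrals is a device from physics, see for example \cite{BCP}.

For $k\in\{1,2\}$ let $z=(z_a)_{a\in\{0,1\}^k}$ be complex variables, and put
\[
P_k(z)=2^{-k}\sum_{\sigma\in\{\pm1\}^k}\Big(\sum_a\rho^{|a|}\sigma^az_a\Big)^d,\qquad p_k(y)=P_k(1,y),
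\]
where $\sigma^a=\prod_i\sigma_i^{a_i}$, $y\in\mathbb C^q$ and $q=2^k-1$. For $k=2$, the coordinates $y_1,y_2,y_3$ correspond to $a=(1,0),(0,1),(1,1)$.

\begin{lemma}\label{wick}
For an affine function $\ell$ on $\mathbb C^q$ let
\[
I_k(\ell)=\frac{(D+1)\cdots(D+q)}{\pi^q}\int_{\mathbb C^q}\frac{|p_k(y)|^{2m}\,|\ell(y)|^{2t}}{(1+|y|^2)^{D+q+1}}\,dy ,
\]
where $\pi^q$ is a power of the circle constant. Then
\[
\E_\pi Y=I_1(1),\quad\E_\pi Y^2=I_2(1),\quad\E_\pi Y\langle T,U\rangle=I_2(1+\mu y_1),\quad\E_\pi\|T\|^2=I_2(1+y_3).
\]
\end{lemma}
\begin{proof}
Let the $z_a$ be independent standard complex Gaussians. Let $\tilde\ell(z)=\sum_a\ell_az_a$ be the linear form with $\tilde\ell(1,y)=\ell(y)$; its coefficients are real in all four cases. Expanding $P_k(z)^m\tilde\ell(z)^t$ assigns an index $a$ to each left half-edge, and the average over $\sigma$ enforces even degree in each coordinate at each ordinary vertex. The complex conjugate does the same on the right. By Wick's formula, the expectation of each monomial is the number of bijections that preserve the indices. Hence
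\[
\frac{\E|P_k(z)^m\tilde\ell(z)^t|^2}{D!}=\E_\pi\sum_{S_1,\dots,S_k}\prod_{i=1}^kT(S_i)\prod_{\text{legs }h}\ell_{a(h)},\qquad a(h)=(1_{h\in S_i})_{i\le k}.
\]
The four choices of $k$ and $\ell$ give the four stated expectations on the right. On the left, substituting $z=z_0\cdot(1,y)$ and integrating over $z_0$ gives $I_k(\ell)$.
\end{proof}

The threshold $b\theta=1$ is exactly the threshold of Bonami's hypercontractive inequality \cite{Bo}, whose equality case we need. The use of operator norms to control second moments is due to \cite{GSV2}.

\begin{lemma}\label{hyp}
If $\delta=0$, then $|P_k(z)|\le|z|^d$. Equality forces $z_a=0$ for all $a\ne0$.
\end{lemma}
\begin{proof}
Let $g(\sigma)=\sum_az_a\sigma^a$, and let $\mathcal N$ be the operator multiplying $\sigma^a$ by $\rho^{|a|}$. With norms taken for the uniform probability measure, $|P_k(z)|\le\|\mathcal Ng\|_d^d$ and $|z|=\|g\|_2$. We show that $\|\mathcal Ng\|_d\le\|g\|_2$, with equality only for constant $g$.

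Let $k=1$. For $g\ge0$ we may assume $g=1+y\sigma$ with $0\le y\le1$. Write $\rho y=\tanh x$. The derivative of $\log p_1(y)-\frac d2\log(1+y^2)$ has the sign of $\theta\tanh(bx)-\tanh x$, which is negative for $x>0$. This settles the case $g\ge0$. For complex $g$ we have $|\mathcal Ng|\le\mathcal N|g|$, because $\mathcal N$ has a strictly positive kernel. Equality then forces both the modulus and the argument of $g$ to be constant.

For $k=2$, apply the case $k=1$ in $\sigma_1$, exchange the norms $L^2(\sigma_1)$ and $L^d(\sigma_2)$ by Minkowski's inequality, and apply the case $k=1$ in $\sigma_2$. Equality in the last step makes $g$ independent of $\sigma_2$. By symmetry it is also independent of $\sigma_1$.
\end{proof}

\begin{lemma}\label{mom}
Let $\xi>0$. For every sufficiently large $\Lambda$ there is $\delta_0>0$ such that, for $0<\delta\le\delta_0$,
\[
\E_\pi Y^2\le2(\E_\pi Y)^2\qquad\text{and}\qquad\E_\pi\|T-YU\|^2\le\xi\,\E_\pi Y^2 .
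\]
\end{lemma}
\begin{proof}
Fix $\Lambda$ and let $\delta\to0$. Put $\Psi_k=2\log|p_k|-d\log(1+|y|^2)$, so that the integrand of $I_k(\ell)$ is
\[
e^{m\Psi_k}\,|\ell|^{2t}\,(1+|y|^2)^{-t-q-1}.
\]

\emph{Away from the origin.} Outside any fixed neighborhood of $0$, Lemma \ref{hyp} and compactness of the unit sphere give $\Psi_k\le-c'$ for some $c'>0$ and all small $\delta$. Also $|\ell|^2\le2(1+|y|^2)$. This region contributes $O(D^q2^te^{-c'm})$, which tends to $0$ because $t=O(\sqrt m)$.

\emph{Near the origin.} Write $y_j=\alpha_j+i\beta_j$ for $j\le k$, and $y_3=y_1y_2+\zeta$ when $k=2$. Give weight $1$ to the $\alpha_j$, and weight $2$ to $\delta$, the $\beta_j$ and the two real coordinates of $\zeta$. The function $\Psi_k$ is real-analytic in these variables near $0$. Let $\equiv$ denote equality of Taylor series up to terms of weight at least $5$. From
\[
p_1(y)=1+\tfrac d2(1+\delta)y^2+\tbinom d4\theta^2y^4+\cdots\qquad\text{and}\qquad \tfrac{2}{b^2}\tbinom d4-\tfrac{d^2}4+\tfrac d2=-\kappa
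\]
we obtain
\begin{equation}\label{psi1}
\Psi_1(y_1)\equiv d\delta\alpha_1^2-\kappa\alpha_1^4-2d\beta_1^2 .
\end{equation}
For $k=2$, the expression raised to the power $d$ is $(1+\rho\sigma_1y_1)(1+\rho\sigma_2y_2)+\theta\sigma_1\sigma_2\zeta$. Therefore
\begin{align*}
p_2(y)&\equiv p_1(y_1)p_1(y_2)+d\alpha_1\alpha_2\zeta+\tfrac d{2b}\zeta^2,\\
1+|y|^2&\equiv(1+|y_1|^2)(1+|y_2|^2)+2\alpha_1\alpha_2\Rea\zeta+|\zeta|^2 .
\end{align*}
The terms linear in $\zeta$ cancel in $\Psi_2$, which leaves
\begin{equation}\label{psi2}
\Psi_2(y)\equiv\Psi_1(y_1)+\Psi_1(y_2)-d\big(|\zeta|^2-b^{-1}\Rea(\zeta^2)\big).
\end{equation}
Let $R=\sum_j(\alpha_j^4+\beta_j^2)+|\zeta|^2$, omitting $\zeta$ when $k=1$. The remainders in \eqref{psi1} and \eqref{psi2} are $O((R+\delta^2)^{5/4})$. Since $b\ge2$, on a fixed small neighborhood of $0$ and for small $\delta$ we have
\begin{equation}\label{dom}
\Psi_k\le C\delta^2-cR .
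\end{equation}

\emph{The limit $\delta\to0$.} Substitute $\alpha_j=\sqrt\delta\,u_j$, $\beta_j=\delta v_j$ and $\zeta=\delta w$. Pointwise,
\[
(1+|y|^2)^{-t-q-1}\to e^{-\tau\sum u_j^2},\quad|1+\mu y_1|^{2t}\to e^{2\tau u_*u_1},\quad|1+y_3|^{2t}\to e^{2\tau(u_1u_2+\Rea w)} .
\]
On the neighborhood, $|\ell|^{2t}\le\exp\big(C(1+\sum_j(u_j^2+|v_j|)+|w|)\big)$. Together with \eqref{dom}, this justifies dominated convergence. The Jacobians are $\delta^{3/2}$ for $k=1$ and $\delta^5$ for $k=2$, and $D\sim d\Lambda/\delta^2$. So $\sqrt\delta\,I_1(1)$ has a finite positive limit, and
\[
\frac{I_2(1)}{I_1(1)^2}\to\frac{d\Lambda}\pi\int_{\mathbb C}e^{-d\Lambda(|w|^2-b^{-1}\Rea(w^2))}\,dw=(1-b^{-2})^{-1/2}<2 .
\]
This proves the first inequality. Since $\|U\|^2=\frac12\big((1+\mu^2)^{2t}+(1-\mu^2)^{2t}\big)\to\cosh(2\tau u_*^2)$, we also get
\begin{equation}\label{lim}
\frac{\E_\pi\|T-YU\|^2}{\E_\pi Y^2}\to\E\,e^{2\tau(u_1u_2+\Rea w)}-2\,\E\,e^{2\tau u_*u_1}+\cosh(2\tau u_*^2).
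\end{equation}
Here $u_1,u_2,w$ are independent. The variable $w$ is a centered Gaussian of variance $O(1/\Lambda)$, and each $u_j$ has density proportional to $\exp\big(-\Lambda\kappa(u^2-u_*^2)^2-\tau u^2\big)$.

\emph{The limit $\Lambda\to\infty$.} The constant $\tau$ does not depend on $\Lambda$. By Laplace's method, $w$ tends to $0$, each $u_j$ tends to the uniform law on $\{\pm u_*\}$, and both expectations in \eqref{lim} tend to $\cosh(2\tau u_*^2)$. The right side of \eqref{lim} is thus less than $\xi$ for large $\Lambda$.
\end{proof}

\begin{lemma}\label{gadget}
For every $\eta>0$ there are $\Lambda$ and $\delta_0>0$ such that, for $0<\delta\le\delta_0$, some simple gadget satisfies $\|T/Y-U\|\le\eta$. A randomized algorithm running in time $\mathrm{poly}(1/\delta)$ finds such a gadget, and $\log Y$ to within $1$, with probability at least $0.99$.
\end{lemma}
\begin{proof}
Take $\Lambda\ge2\tau^2$, so that $d\le t\le\sqrt m$ for small $\delta$. We first show, by a switching in the manner of \cite{MW}, that
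\begin{equation}\label{simple}
\E_\pi[Y1_{\rm simple}]\ge c_0\,\E_\pi Y,\qquad c_0=e^{-1024d^2}.
\end{equation}
Call an edge \emph{defective} if it has a parallel edge or joins the hubs. Let $a_j$ be the sum of $Y$ over the gadgets with $j$ defective edges, with $a_j=0$ for $j<0$. In such a gadget choose a defective edge $xx'$, where primes mark right vertices. Then choose an edge $vv'$ between ordinary vertices, with $v$ not adjacent to $x'$ and $v'$ not adjacent to $x$. There are at least $D-2t(d+1)\ge D/2$ choices of the second edge. Re-pair the four half-edges to form $xv'$ and $vx'$. The new edges are not defective, so the number of defective edges falls by between $1$ and $4$.

The number $Y$ is the uniform average over spins of $\prod(1+\theta\sigma_i\sigma_{i'})$, taken over the edges between ordinary vertices. Each factor lies in $[\frac14,\frac74]$, so the switching divides $Y$ by at most $64$. Given its outcome, a switching is determined by the two half-edges of $xx'$. In the outcome, $x$ and $x'$ are still adjacent or are both hubs. This leaves at most $Dd^2+2t^2d+t^2\le2Dd^2$ possibilities. Hence
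\[
ja_j\le256d^2(a_{j-1}+a_{j-2}+a_{j-3}+a_{j-4}).
\]
The polynomial $a(s)=\sum_ja_js^j$ thus satisfies $a'\le1024d^2a$ on $[0,1]$, which gives \eqref{simple}.

Call a gadget \emph{bad} if $\|T/Y-U\|>\eta/2$. Lemma \ref{mom} with $\xi=c_0^2\eta^2/32$ gives
\[
\E_\pi[Y1_{\rm bad}]\le\frac2\eta\big(\E_\pi\|T-YU\|^2\big)^{1/2}\le\frac{c_0}2\,\E_\pi Y .
\]
By \eqref{simple}, the simple gadgets that are not bad contribute at least $\frac{c_0}2\E_\pi Y$ to $\E_\pi Y$. By the Cauchy--Schwarz inequality their probability is at least $c_0^2/8$.

It remains to test a simple gadget. Up to explicit factors, $Y$, $\|T\|^2$ and $\langle T,U\rangle$ are partition functions of ferromagnetic Ising models without field. Their graphs are, respectively, the gadget without hubs, two copies of it with corresponding terminals joined, and one copy with a new vertex joined to all terminals by couplings $\artanh(\rho\mu)$. Jerrum and Sinclair \cite{JS93} give an FPRAS for such models on all graphs. As $\|U\|$ is bounded, relative accuracy $\epsilon'$ yields $\|T/Y-U\|^2$ with error $O(\epsilon')(1+\|T/Y-U\|^2)$. A small constant $\epsilon'$ therefore separates distance at most $\eta/2$ from distance more than $\eta$. It suffices to sample and test a constant number of gadgets.
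\end{proof}

Put $\lambda_\pm=(1\pm\mu^2)^{2r}$. For small $\delta$ we have $4K\le\log(\lambda_+/\lambda_-)\le5K$. Set
\[
Q=e^{5K\Delta},\qquad\eta=\frac1{3\cdot2^\Delta Q},
\]
and take the gadget of Lemma \ref{gadget} for this $\eta$. Given $H$, build $G$ from one copy of the gadget, without hubs, for each vertex of $H$. For each edge $ij$ of $H$, match $r$ unused left terminals of copy $i$ to $r$ unused left terminals of copy $j$, and do the same on the right. The graph $G$ is simple, has maximum degree at most $d$, and has
\begin{equation}\label{size}
n=2mN\le4\Lambda N/\delta^2
\end{equation}
vertices. Give it the couplings $-J_*$ and no field.

\begin{lemma}\label{net}
Let $Z_0=2^n(\cosh J_*)^{|E(G)|}\,Y^N\lambda_-^{|E(H)|}$. Then
\[
\Big|\log\frac{Z(G)}{Z_0}-\mc(H)\log\frac{\lambda_+}{\lambda_-}\Big|\le2N .
\]
\end{lemma}
\begin{proof}
The high-temperature expansion reads $Z(G)=2^n(\cosh J_*)^{|E(G)|}\sum_F(-\theta)^{|F|}$, summed over the even subgraphs $F$ of $G$. The edges inside the gadgets form the cut between left and right vertices, so $F$ contains an even number of them. Hence $\sum_F(-\theta)^{|F|}=Y^N\Phi$, where
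\[
\Phi=\sum_{(S_e)}\ \prod_{e\in E(H)}(-1)^{|S_e|}\prod_{i\in V(H)}\frac{T(S_i)}Y .
\]
Here $S_e$ ranges over the subsets of the $2r$ edges built for $e$, and $S_i$ is the set of terminals of copy $i$ that these subsets cover.

For $A\subseteq V(H)$ and signs $s=(s_i)_{i\notin A}$, let $\Phi(A,s)$ be the same sum with $U_{s_i}$ in place of $T/Y$ at every $i\notin A$. An edge $ij$ with both ends outside $A$ then contributes the factor $(1-s_is_j\mu^2)^{2r}$. This is $\lambda_+$ if $s_i\ne s_j$, and $\lambda_-$ otherwise.

For $O$ disjoint from $A$, let $\Phi(A,s;O)$ be the vector obtained by omitting the factors of all vertices in $O$ and all edges meeting $O$. Its coordinates are indexed by the sets $S_e$ for the edges $e$ with exactly one end in $O$, and only the edges that avoid $O$ are summed over. Let $e(A,O)$ be the number of edges of $H$ between $A$ and $O$. We prove the following by induction on $|A|$.
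\begin{enumerate}
\item[(i)] $\Phi(A,s)>0$. For $j\in A$ we have $|\Phi(A,s)-\bar\Phi|\le\bar\Phi/3$, where $\bar\Phi$ is the average of $\Phi(A\setminus j,s)$ over $s_j=\pm$.
\item[(ii)] $\|\Phi(A,s;O)\|\le Q^{|O|}2^{e(A,O)}\Phi(A,s)$ for all $O$ disjoint from $A$.
\end{enumerate}
For $A=\emptyset$, (i) is clear. Otherwise write $T/Y=U+(T/Y-U)$ at $j$. The first term gives $\bar\Phi$. By (ii) for $A\setminus j$, the second is at most
\[
\eta\,\|\Phi(A\setminus j,s;\{j\})\|\le\eta\,Q\,2^\Delta\bar\Phi=\bar\Phi/3
\]
in absolute value. This proves (i).

For (ii), suppose first that $e(A,O)=0$. Then $\Phi(A,s;O)$ is a scalar times a tensor product of at most $\Delta|O|$ vectors of norm $\sqrt{\lambda_+}$. The number $\Phi(A,s)$ is the same scalar times at most $\Delta|O|$ factors $\lambda_\pm$. So (ii) follows from $(\lambda_+/\lambda_-)^\Delta\le Q$.

Otherwise choose $j\in A$ adjacent to $O$, and split $T/Y$ at $j$ as before. Summing two tensors over common indices gives a tensor whose Euclidean norm is at most the product of their norms. By the induction hypothesis,
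\begin{align*}
\|\Phi(A,s;O)\|&\le\tfrac12\sum_{s_j=\pm}\|\Phi(A\setminus j,s;O)\|+\eta\,\|\Phi(A\setminus j,s;O\cup j)\|\\
&\le Q^{|O|}2^{e(A,O)-1}(1+\eta\,Q\,2^\Delta)\,\bar\Phi .
\end{align*}
Since $1+\eta Q2^\Delta=\frac43$ and $\bar\Phi\le\frac32\Phi(A,s)$, this proves (ii).

Applying (i) at each vertex in turn shows that $\Phi$ lies between $(2/3)^N$ and $(4/3)^N$ times $2^{-N}\sum_s\Phi(\emptyset,s)$. This average lies between $2^{-N}$ and $1$ times its largest term, which is $\lambda_-^{|E(H)|}(\lambda_+/\lambda_-)^{\mc(H)}$. The lemma follows, as $\log3<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Suppose that we know $\log Z(G)$ to within $N$ and $\log Y$ to within $1$. By Lemma \ref{net} we then know $\mc(H)$ to within $4N/(4K)=N/K$, which decides Gap-3SAT. For fixed $\delta$ the gadget is one fixed graph, so the reduction is deterministic and runs in polynomial time. By \eqref{size}, $c\delta^2n\le4\Lambda cN$, and $\Lambda$ does not depend on $\delta$. Thus $c=1/(4\Lambda)$ proves (a). For (b), take $\epsilon_0$ and $a_0$ from Gap-ETH. Since $N=O(M)$, a smaller $c$, still independent of $\delta$, gives $e^{c\delta^2n}\mathrm{poly}(n)=O(2^{a_0M})$.
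\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Part (a) follows from Theorem \ref{t2}. For the other parts, given $H$, find the least $n\ge N$ with $n\delta_n^2\ge4\Lambda N$. In case (b), $\lceil e^{\gamma N}\rceil$ satisfies this inequality for every fixed $\gamma>0$ and all large $N$, so $n=e^{o(N)}$. In case (c), $n=\mathrm{poly}(N)$.

For large $N$ we have $\delta_n\le\delta_0$. Find a gadget for $\delta_n$ by Lemma \ref{gadget}, in time $\mathrm{poly}(n)$, and build $G$. By \eqref{size} it has at most $n$ vertices. Add isolated vertices, each of which doubles $Z$, until it has exactly $n$. An FPRAS now decides Gap-3SAT with bounded error in time $\mathrm{poly}(n)$. In case (b) this contradicts Gap-ETH. In case (c) it gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Conclusions and Discussions}

Under the stated complexity assumptions, the difficulty of approximating $Z$ grows quadratically in the amount $\delta$ by which $(d-1)\tanh J$ exceeds $1$. The two sides of the proof explain the exponent differently. For the algorithm, the truncation error is $O(\sqrt\delta)$ at each vertex and $O(\delta^{3/2})$ on average, so its mean square is $O(\delta^2)$. For the reduction, $O(\delta^{-2})$ spins are enough to store one bit and pass it to the neighboring gadgets.

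Several questions remain. The scheme of Theorem \ref{t2} is randomized, and we do not know a deterministic one with the same exponent. The constants in the upper and lower bounds are far apart, and we have not shown that the optimal error per vertex, divided by $\delta^2$, converges as $\delta\to0$. Finally, our arguments use the condition on $\tanh J$ and do not cover hard constraints, so the exponent for the hard-core model is not determined here.

\end{document}
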